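# OPTIMAL SUBJECTIVE ERROR FOR OPEN-ENDED DATA: A FOURTH-ROOT LAW IN THE NUMBER OF MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Open-ended Supervised Learning (OSL) trains $K$ models on $m$ batches of size $n$, each drawn from a hidden domain. Its known generalization bounds contain a *subjective error* of order at least $n^{-1/2}$, which no number of batches removes. In this paper, we correct the empirical objective and reduce this error to $K^{1/4}/\sqrt{n\min\{n,\ln T\}}$, up to logarithms of $K$, where $T$ is the number of batches per model parameter. We also prove a matching lower bound. Together, these results determine the minimax excess error for all $m$ and $n$, up to factors polylogarithmic in $K$ alone. In particular, with unlimited batches, about $\min\{K^{1/4}/\varepsilon,\,1/\varepsilon^2\}$ samples per batch are necessary and sufficient for excess error $\varepsilon$.

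## 1 INTRODUCTION

Data pooled from many sources often cannot be fitted by one function. The OSL framework of Zhang et al. (2021) therefore keeps $K$ models and gives each batch to the model that fits it best. The same batch both selects and scores a model, so the training error is optimistic. Their main theorem (Theorem 2) bounds this optimism by a term of order $\sqrt{(V\ln(n/V)+\ln m)/n}$, where $V$ is the dimension of the loss class. The analysis of Mansour et al. (2020) gives $\sqrt{\ln K/n}$.

Both terms measure what one batch reveals about its own domain. The objective, however, is an average over domains, and an average can be estimated more accurately than its summands. We determine how much more accurately, in terms of the following quantity.

**Definition 1** (Effective batch size). *For $T>0$, let $L:=\min\{n,\ln(e+T)\}$. The effective batch size is*
$$n_{\rm eff}:=n\cdot\max\{1,\;L/\sqrt K\}.$$

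Our contributions are as follows.

**A sharper generalization bound.** With $T=m/(KV)$, a corrected empirical error is uniformly within $T^{-1/2}+n_{\rm eff}^{-1/2}$ of the expected error, up to logarithms of $K$ (Section 3.2).

**A matching limit on learnability.** No learner that selects $K$ models from the class can improve this rate, up to logarithms of $K$ (Section 3.1).

**A threshold at $\sqrt K$.** The original OSL objective is optimal, up to such logarithms, unless both $n$ and $\ln T$ exceed $\sqrt K$. Past this threshold the best subjective error falls, down to a floor of about $K^{1/4}/n$.

## 2 CORRECTED OPEN-ENDED SUPERVISED LEARNING

Let $\mathcal H$ be a space of hypotheses $\mathcal X\to\mathcal Y$, and let $\ell$ be a loss with values in $[0,1]$. Let $V\ge1$ bound the pseudo-dimension of the loss class, that is, the VC dimension of the functions $(x,y,u)\mapsto\mathbb 1(\ell[h(x),y]>u)$. For binary classification this is the VC dimension of $\mathcal H$. We assume the usual measurability of suprema.

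Throughout, $K\ge2$ and $\kappa:=\ln(eK)$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants only. For a vector $p$, we write $\min p$ for its smallest coordinate.

### 2.1 PROBLEM STATEMENT

A domain $\langle P,c\rangle$ consists of an input distribution and a target function. In each episode $i\in[m]$, a domain is drawn independently from an unknown distribution $Q$. The learner then sees $n$ i.i.d. samples $(x^{ij},y^{ij})$ from that domain. We assume neither realizability nor a bound on the number $N$ of domains.

### 2.2 GLOBAL ERROR

For $H=(h_1,\dots,h_K)\in\mathcal H^K$, the expected and empirical global errors of Zhang et al. are
$$er(H)=\mathbb E_{\langle P,c\rangle\sim Q}\min_k\mathbb E_{x\sim P}\,\ell[h_k(x),c(x)],\qquad \widehat{er}(H)=\frac1m\sum_{i=1}^m\min_k\frac1n\sum_{j=1}^n\ell[h_k(x^{ij}),y^{ij}].$$

No analysis of $\widehat{er}$ can remove the term $n^{-1/2}$. If two models err on complementary halves of a single domain, then $er=1/2$, while $\mathbb E\,\widehat{er}=1/2-\Theta(n^{-1/2})$ for every $m$. The statistic itself must change.

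### 2.3 DERIVATION OF THE CORRECTION

Attach an independent uniform $u\in[0,1]$ to each sample. Define its *loss vector* $z\in\Omega:=\{0,1\}^K$ by $z_k=\mathbb 1(\ell[h_k(x),y]>u)$. Within a domain, the loss vectors are i.i.d. with some law $\mu$, and the error on that domain is $\min p$, where $p:=\mathbb E_\mu z$. The coordinates of $z$ may be arbitrarily dependent, because all models are scored on the same sample.

**Proposition 1** (Bias correction). *There is an absolute integer $C_0\ge1$ with the following property. Let $s$ be an integer and let $\sqrt K\kappa^4\le l\le s$. Then there is a function $\zeta:\Omega^{C_0s}\to\mathbb R$ with $|\zeta|\le e^{C_0l}/\sqrt s$ such that, for every $\mu$,*
$$\big|\mathbb E[\min\hat p+\zeta]-\min p\big|\lesssim\frac{\kappa^{5/2}K^{1/4}}{\sqrt{sl}}.$$
*Here the arguments of $\zeta$ are i.i.d. from $\mu$, and $\hat p$ is the mean of the first $s$ of them.*

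The proof writes the minimum, locally, as a Fourier sum of total weight about $e^{\sqrt K}$. It then estimates each Fourier term as if that term were evaluated on a larger, virtual batch of size about $sl/\sqrt K$.

### 2.4 OVERALL ALGORITHM

Given $\delta\in(0,1]$, set
$$T=\frac{m}{KV+\ln(1/\delta)},\qquad s=\lfloor n/C_0\rfloor,\qquad l=\frac{L}{8C_0}.$$
Call the correction *active* if $T\ge n$ and $l\ge\sqrt K\kappa^4$. In that case $n\ge 8C_0$, so $s\ge n/(2C_0)\ge l$, and we define
$$\widetilde{er}(H):=\frac1m\sum_{i=1}^m\big(\min\hat p^{\,i}+\zeta^i\big),$$
where $\hat p^{\,i}$ and $\zeta^i$ are computed from the loss vectors of $H$ in episode $i$. The same uniform variables are used for every $H$. If the correction is inactive, set $\widetilde{er}:=\widehat{er}$. The learner minimizes $\widetilde{er}$, up to an arbitrarily small tolerance.

## 3 THEORETICAL ANALYSIS

We first state what no learner can achieve, and then show that the corrected learner reaches this limit. The proofs are in Appendix A.

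### 3.1 LEARNABILITY

**Theorem 1** (Lower bound). *Let $V\ge\log_2(2K)$, $m,n\ge1$ and $T=m/(KV)$. There is a space $\mathcal H$ of at most $2^V$ binary classifiers with the following property under the 0-1 loss. For every, possibly randomized, learner with output $\hat H\in\mathcal H^K$, some $Q$ on finitely many domains satisfies*
$$\mathbb E\,er(\hat H)-\min_{H\in\mathcal H^K}er(H)\;\gtrsim\;\min\Big\{1,\frac1{\sqrt{\kappa T}}\Big\}+\frac1{\kappa^2\sqrt{n_{\rm eff}}}.\tag{1}$$

Minimizing any estimate of $er$ defines a learner. Hence (1) also bounds from below the expected uniform error of every such estimate.

### 3.2 GENERALIZATION ERROR

**Theorem 2** (Generalization error bound). *For every $Q$, all $m,n\ge1$ and all $\delta\in(0,1]$, with probability at least $1-\delta$,*
$$\sup_{H\in\mathcal H^K}\big|er(H)-\widetilde{er}(H)\big|\;\lesssim\;\sqrt{\frac\kappa T}+\min\left\{\sqrt{\frac\kappa n},\ \frac{\kappa^{5/2}K^{1/4}}{\sqrt{nL}}\right\}.\tag{2}$$
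*The expectation of the left side satisfies the same bound.*

The excess error of a minimizer of $\widetilde{er}$ is at most twice the left side. Taking $\delta=1$ in the expectation bound gives the following.

**Corollary 1** (Minimax rate). *For $V\ge\log_2(2K)$, the minimax expected excess error, in the worst case over loss classes of dimension at most $V$, lies between constant multiples of $\kappa^{-2}$ and $\kappa^{5/2}$ times*
$$\min\Big\{1,\sqrt{\frac{KV}m}\Big\}+\min\left\{\frac1{\sqrt n},\ \frac{K^{1/4}}{\sqrt{n\min\{n,\ \ln(e+m/(KV))\}}}\right\}.$$
*As $m\to\infty$, the batch size required for excess error $\varepsilon\in(0,1)$ is $\min\{K^{1/4}/\varepsilon,\,1/\varepsilon^2\}$, up to factors polylogarithmic in $K$.*

**Comparison with existing bounds.** When $T\ge n$, the whole of (2) is $O(\sqrt{\kappa/n})$. Since then $m\ge K$, this is at most a constant times the subjective term (7c) of Zhang et al. alone. Their term increases with $m$, whereas ours decreases. For fixed $K$ and large $m$, the bound (2) is $O(1/n)$. When $T<n$, we have $\widetilde{er}=\widehat{er}$, so bounds for the original objective remain available.

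In our notation, Corollary 2 of Mansour et al. (2020) gives $\sqrt{4\ln(2K/\delta)/n}+\sqrt{KV\ln(emn/V)/(mn)}$. It covers only the sampled domains and also stops at $n^{-1/2}$.

**Remark 1.** The domain term must depend on $K$. Take $K=m$ and $N\gg m$ equally likely one-point domains, each fitted by exactly one of $N$ hypotheses. Some $H$ then has $\widehat{er}=0$ and $er\ge1-m/N$ for every $n$, although a single hypothesis has constant complexity. Thus the complexity in term (7a) of Zhang et al. must be read as that of the $K$-fold minima.

## 4 RELATED WORK

Aliakbarpour et al. (2024) and Alon et al. (2024) show that a bounded number of samples per task can suffice for realizable meta-learning. The agnostic guarantee of the former uses at least order $\varepsilon^{-2}$ samples per task.

For a population of scalar Bernoulli parameters, Tian et al. (2017) and Vinayak et al. (2019) obtained the Wasserstein rates $1/n$ and $1/\sqrt{n\ln m}$. The dependence of our rate on $m$ and $n$ has the same form, and Lemma 1 is a version of Lemma 4.4 of Vinayak et al. without its polynomial prefactor. Polynomial debiasing, localization and the dual method of moment matching come from functional estimation (Lepski et al., 1999; Cai & Low, 2011; Jiao et al., 2015; Wu & Yang, 2016).

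The closest precedent for the exponent $1/4$ is the approximate degree of surjectivity (Sherstov, 2018; Bun et al., 2018). From Sherstov we take the strategy of expanding an approximate AND into terms of small total weight and approximating each term very accurately. Our lower bound is related to the dual constructions of Bun et al., and it ends with the Markov-inequality argument of Nisan & Szegedy (1994). Lifting the simplex to a sphere is a known device in pluripotential theory (Baran, 1992). The additions here are the virtual batch of Lemma 3, the growth estimate of Lemma 5 for estimators of bounded size, and their use to obtain the rate for $K$ dependent losses.

## 5 DISCUSSION

Many small batches can partly replace large ones. The gain is a factor of about $\min\{n,\ln T\}/\sqrt K$ in batch size, whenever this exceeds one.

**Limitations and future work.** The two bounds differ by a factor of at most order $\kappa^{9/2}$. We do not claim that $\widetilde{er}$ can be minimized efficiently. The lower bound concerns learners that choose from $\mathcal H$, as OSL does, and it is a worst case over $N$ and over the optimal error. Faster rates may hold with few domains or nearly realizable data.

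## REFERENCES

- Aliakbarpour, Bairaktari, Brown, Smith, Srebro, Ullman. Metalearning with very few samples per task. COLT, 2024.
- Alon, Hanneke, Moran, Shalit. On the ERM principle in meta-learning. arXiv:2411.17898, 2024.
- Baran. Plurisubharmonic extremal functions and complex foliations for the complement of convex sets in $\mathbb R^n$. Michigan Math. J., 1992.
- Bun, Kothari, Thaler. The polynomial method strikes back. STOC, 2018.
- Cai, Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist., 2011.
- DeVore, Lorentz. *Constructive Approximation*. Springer, 1993.
- Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. JCTA, 1995.
- Jiao, Venkat, Han, Weissman. Minimax estimation of functionals of discrete distributions. IEEE Trans. Inf. Theory, 2015.
- Lepski, Nemirovski, Spokoiny. On estimation of the $L_r$ norm of a regression function. PTRF, 1999.
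- Mansour, Mohri, Ro, Suresh. Three approaches for personalization with applications to federated learning. arXiv:2002.10619, 2020.
- Nisan, Szegedy. On the degree of Boolean functions as real polynomials. Comput. Complexity, 1994.
- Sherstov. Algorithmic polynomials. STOC, 2018.
- Tian, Kong, Valiant. Learning populations of parameters. NeurIPS, 2017.
- Vinayak, Kong, Valiant, Kakade. Maximum likelihood estimation for learning populations of parameters. ICML, 2019.
- Wu, Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory, 2016.
- Zhang, Jiang, et al. Subjective learning for open-ended data. arXiv:2108.12113, 2021.

## A PROOFS OF THEORETICAL RESULTS

Let $\mathcal P$ be the set of probability vectors on $\Omega$. We use the following classical inequalities (DeVore & Lorentz, 1993).

- **Bernstein and Markov.** Let $q$ have degree at most $D$, with $|q|\le1$ on $[0,1]$. Then $|q'|\le2D^2$ on $[0,1]$. For $w\in\mathbb C$, we have $|q(w)|\le(A+\sqrt{A^2-1})^D$, where $A=|w|+|1-w|$. A trigonometric polynomial of order $D$ bounded by $1$ on $\mathbb R$ is bounded by $e^{D|\operatorname{Im}\omega|}$ at $\omega\in\mathbb C$.
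- **Favard.** A smooth real $2\pi$-periodic $f$ is uniformly within $\frac\pi2D^{-B}\|f^{(B)}\|_\infty$ of a trigonometric polynomial of order $D$.

### A.1 PROOF OF PROPOSITION 1

Put
$$\sigma=\sqrt{sl},\qquad M=\frac{\sigma^2}{\sqrt K\kappa^4},\qquad\epsilon=\sqrt{\frac\kappa M}=\frac{\kappa^{5/2}K^{1/4}}\sigma,\qquad r=\frac{K^3}\sigma .$$
Then $\kappa\le l\le\sigma\le s\le M$.

A function $G:\mathcal P\to\mathbb C$ has *cost* $(s',A)$ if it has an unbiased estimator that uses $s'$ samples and has modulus at most $A$. By using disjoint samples, we see that in a product the sample sizes add and the bounds multiply. We begin with four lemmas.

**Lemma 1.** *Let $q$ have degree at most $D$, with $|q|\le1$ on $[0,1]$. Let $a:\Omega\to[0,1]$ and $s'\ge2D\ge2$. Then $q(\mathbb E_\mu a)$ has cost $(s',O(e^{2D^2/s'}))$.*

*Proof.* Define $b_k$ by the polynomial identity
$$(X+Y)^{s'}q\Big(\frac X{X+Y}\Big)=\sum_kb_k\binom{s'}kX^kY^{s'-k}.$$
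Toss a coin of bias $a(z)$ for each sample $z$, output $b_k$ if $k$ heads appear, and average over the tosses. This estimator is unbiased, so it suffices to bound $b_k$. We have $b_0=q(0)$ and $b_{s'}=q(1)$.

For $0<k<s'$, put $t=k/s'$, $X=te^{i\phi}$, $Y=1-t$ and $u=2\sqrt{t(1-t)}\,|\sin(\phi/2)|$. Then $|X+Y|^2=1-u^2$. By Bernstein's inequality, the left side has modulus at most
$$(1-u^2)^{(s'-D)/2}(1+u)^D\le e^{-s'u^2/4+Du}\le e^{2D^2/s'-s'u^2/8}.$$
Extracting the $k$-th Fourier coefficient in $\phi$ gives
$$|b_k|\binom{s'}kt^k(1-t)^{s'-k}\lesssim \frac{e^{2D^2/s'}}{\sqrt{s't(1-t)}}.$$
By Stirling's formula, the binomial probability on the left is $\gtrsim(s't(1-t))^{-1/2}$. □

**Lemma 2.** *Let $B\ge1$ be an integer. On $[0,1]$, the function $e^{vt}$ is within $e^{-B}$ of a polynomial whose degree is*

*(a) $O(|v|+B)$, if $v$ is imaginary;*

*(b) $O(\sqrt{MB}+B)$, if $|v|^2\le-9M\operatorname{Re}v$.*

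*Proof.* Part (a) follows from Taylor's theorem. For (b), let $M'=\max\{M,B\}$ and write $v=-\alpha+i\beta$. We may assume $\alpha>0$. Put $f(\omega)=\exp(v\sin^2(\omega/2))$. If $\sin(\omega/2)=a+ib$, then
$$\ln|f(\omega)|=-\alpha(a^2-b^2)-2\beta ab\le b^2|v|^2/\alpha\le9M'b^2 .$$
Since $|b|\le\sinh(|\operatorname{Im}\omega|/2)$, we get $|f|\le e^{3B}$ for $|\operatorname{Im}\omega|\le\sqrt{B/M'}\le1$. Cauchy's estimate gives $\|f^{(B)}\|_\infty\le(e^3\sqrt{M'B})^B$.

Apply Favard's inequality to the real and imaginary parts, with $D=\lceil e^6\sqrt{M'B}\rceil$. The error is at most $\pi e^{-3B}\le e^{-B}$. As $f$ is even, we may take the even part of the approximant. This is a polynomial of degree at most $D$ in $t=\sin^2(\omega/2)$. □

Let $Y$ be $1/M$ times the sum of a Poisson$(M)$ number of independent draws from $\mu$. Each $MY_k$ is Poisson, so $\mathbb Ee^{\pm t(Y_k-p_k)}\le e^{t^2/M}$ for $0\le t\le M$. Taking $t=\sqrt{\kappa M}$ gives
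$$\mathbb E\|Y-p\|_\infty\le\frac{\ln(2K)}t+\frac tM\le2\epsilon.\tag{3}$$

**Lemma 3** (Virtual batch). *Let $\|\xi\|_1\le K^7\sigma$, and let $B=O(\sqrt K\kappa^2)$ be a positive integer. There is $\Phi_\xi$ of cost $(O(s),e^{O(l)})$ with $|\Phi_\xi(\mu)-\mathbb Ee^{i\langle\xi,Y\rangle}|\le e^{-B}$ on $\mathcal P$.*

*Proof.* We have $\mathbb Ee^{i\langle\xi,Y\rangle}=\exp(\mathbb E_\mu w)$, where $w(z)=M(e^{i\langle\xi,z\rangle/M}-1)$. Writing $w(z)=-\alpha+i\beta$, we have
$$0\le\alpha\le2M,\qquad\beta^2\le2M\alpha,\qquad|\beta|\le\beta_*:=\min\{M,K^7\sigma\}.$$
Let $\mathcal V$ consist of the numbers
$$-2M,\qquad\pm i\sqrt M,\qquad-4^j/8\pm i2^j\sqrt M\quad(j\ge1,\ 2^{j-1}\sqrt M<\beta_*).$$
Since $\sigma/\sqrt M=K^{1/4}\kappa^2$, there are $J=O(\kappa)$ of them. Each satisfies (a) or (b) of Lemma 2, because $4^{j-1}<M$ gives $4^j/8+8M\le9M$.

We claim that $w(z)=\sum_{v\in\mathcal V}a_v(z)v$ with all $a_v(z)\in[0,1]$. If $|\beta|\le\sqrt M$, match the imaginary part using $\pm i\sqrt M$. If $2^{j-1}\sqrt M<|\beta|\le2^j\sqrt M$, match it using a number of index $j$. This contributes a real part of modulus at most $4^j/8\le\beta^2/(2M)\le\alpha$. In both cases the remainder lies in $[-2M,0]$, which proves the claim. Hence
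$$\mathbb Ee^{i\langle\xi,Y\rangle}=\prod_{v\in\mathcal V}\exp(v\,\mathbb E_\mu a_v).$$

Every factor has modulus at most $1$. Approximate each within $e^{-B-J}$ by Lemma 2. The product then has error at most $2Je^{-B-J}\le e^{-B}$.

Since $B+J=O(\sqrt K\kappa^2)$, all degrees are at most some $D=O(\sigma/\kappa)$. Apply Lemma 1 to half of each polynomial, with $s'=\max\{2D,\lceil s/\kappa\rceil\}$. Each factor has cost $(O(s/\kappa),e^{O(l/\kappa)})$. Multiplying the $J$ factors completes the proof. □

**Lemma 4** (Local correction). *For each $\theta\in\mathbb R^K$ there is a real function $G_\theta$ of cost $(O(s),e^{O(l)}/\sqrt s)$ such that, on $\mathcal P$,*
$$|G_\theta|\lesssim r,\qquad|\min\theta+G_\theta(\mu)-\min p|\le O(\epsilon)+2\|\theta-p\|_2^2/r .$$

*Proof.* Let $\tau$ be the $4r$-periodic triangle wave that equals the identity on $[-r,r]$. Set
$$f(x)=\min_k\{\theta_k-\min\theta+\tau(x_k-\theta_k)\}.$$
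Then $|f|\le r$ and $f$ is 1-Lipschitz for $\|\cdot\|_\infty$. Also $f(x)=\min x-\min\theta$ whenever $\|x-\theta\|_\infty\le r$. Therefore
$$|\min\theta+f(p)-\min p|\le2\|p-\theta\|_\infty\mathbb 1(\|p-\theta\|_\infty>r)\le2\|p-\theta\|_2^2/r.\tag{4}$$

*Smoothing.* Let $U_1,\dots,U_K$ be independent, each with the Fejér density of order $K^8$ on the period $[-2r,2r]$. Then $\mathbb EU_k^2\lesssim r^2/K^8$, so $\mathbb E\|U\|_\infty\lesssim r/K^3=1/\sigma$. By independence,
$$\mathbb Ef(x+U)=-r+\int_{-r}^r\prod_k\phi_{k,t}(x_k)\,dt,$$
where $\phi_{k,t}(x_k)=\Pr(\theta_k-\min\theta+\tau(x_k+U_k-\theta_k)>t)$. Each $\phi_{k,t}$ is a $4r$-periodic trigonometric polynomial of order at most $K^8$. It takes values in $[0,1]$, so its coefficients have modulus at most $1$.

*Approximating the product.* Let $\mathsf T_D$ be the Chebyshev polynomial. Let $\mathcal A$ be the multilinear polynomial that agrees on $b\in\{0,1\}^K$ with
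$$\mathsf T_D\Big(\frac{\sum_kb_k}{K-1}\Big)\Big/\mathsf T_D\Big(\frac K{K-1}\Big).$$
The denominator is at least $\frac12(1+\sqrt{2/K})^D$, which exceeds $K^3$ for some $D=O(\sqrt K\kappa)$. Thus $|\mathcal A(b)-\prod_kb_k|\le K^{-3}$ on $\{0,1\}^K$, and by multilinearity on $[0,1]^K$. The polynomial $\mathcal A$ has degree at most $D$ and at most $(K+1)^D$ monomials. By Möbius inversion, its coefficients have modulus at most $2^D$.

Replacing the product in the integral by $\mathcal A$ gives a finite real sum $g(x)=\sum_\xi\hat g_\xi e^{i\langle\xi,x\rangle}$ with
$$\|g-f\|_\infty\lesssim1/\sigma,\qquad\|\xi\|_1\le\frac{\pi K^9}{2r}\le K^7\sigma,$$
$$\sum_\xi|\hat g_\xi|\le r+2r\big[2(K+1)(2K^8+1)\big]^D\le re^{O(\sqrt K\kappa^2)}.$$

*Estimation.* Choose $B=O(\sqrt K\kappa^2)$ with $e^{-B}\sum|\hat g_\xi|\le1/\sigma$, and set $G_\theta=\operatorname{Re}\sum\hat g_\xi\Phi_\xi$. Lemma 3 gives the stated cost and $|G_\theta(\mu)-\mathbb Ef(Y)|\lesssim1/\sigma$. Hence $|G_\theta|\lesssim r$. The remaining bound follows from (3) and (4). □

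*Proof of Proposition 1.* Let $\hat G_\theta$ be the estimator from Lemma 4, which is measurable in $\theta$ by construction. We compute it on samples disjoint from those used for $\hat p$. Note that $\mathbb E\|\hat p-p\|_2^2\le K/s$.

*Case $l\le K^2$.* Take $\zeta=\hat G_{\hat p}$. Since $K/s\le K^3/\sigma^2=r/\sigma$, Lemma 4 gives bias $O(\epsilon)$.

*Case $l>K^2$.* Here we simulate a more accurate centre. Let $W_1,\dots,W_K$ be independent of each other and of the data, with density $\frac3{2\pi}(\sin w/w)^4$. This density has mean $0$ and variance $3/4$. The vector $\theta=p+(4K/\sigma)W$ satisfies
$$\mathbb E\|\theta-p\|_2^2=12r/\sigma\le12K/s.$$
Its density is $\lambda^K\mathbb E_\xi e^{i\langle\xi,\theta-p\rangle}$, where $\lambda=3\sigma/(8\pi K)$ and the $\xi_k$ are independent sums of four independent uniforms on $[-\sigma/(4K),\sigma/(4K)]$. In particular, $\|\xi\|_1\le\sigma$.

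Let $R=l/\sqrt s$, let $E$ be the event $\|\theta-\hat p\|_\infty\le R$, and define
$$\Gamma=\mathbb E\big[\mathbb 1_E\,(\min\theta-\min\hat p+G_\theta(\mu))\big].$$
Then
$$\mathbb E\min\hat p+\Gamma-\min p=\mathbb E[\mathbb 1_E(\min\theta+G_\theta-\min p)]+\mathbb E[\mathbb 1_{E^c}(\min\hat p-\min p)].$$
The first term is $O(\epsilon)$ by Lemma 4. By the Cauchy–Schwarz and Chebyshev inequalities, the second has modulus at most $\sqrt{K/s}\,\sqrt{13K/s}/R\le4/\sigma$.

It remains to estimate $\Gamma$. We can write $\langle\xi,p\rangle=\sigma(2\mathbb E_\mu a-1)$ with $a(z)=(\langle\xi,z\rangle+\sigma)/(2\sigma)\in[0,1]$. Lemmas 2(a) and 1, with degree $O(\sigma)$, give an estimator $\hat\Psi_\xi$ on $O(s)$ fresh samples such that
$$|\hat\Psi_\xi|\le e^{O(l)},\qquad|\mathbb E\hat\Psi_\xi-e^{-i\langle\xi,p\rangle}|\le e^{-3l}.$$
Define
$$\zeta=\operatorname{Re}\,\lambda^K\int_{\|\theta-\hat p\|_\infty\le R}\mathbb E_\xi\big[e^{i\langle\xi,\theta\rangle}\hat\Psi_\xi\big]\,(\min\theta-\min\hat p+\hat G_\theta)\,d\theta .$$
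Because $K<\sqrt l$, we have $(2R\lambda)^K\le l^{3K/2}\le e^{2l}$. Hence $|\zeta|\le e^{O(l)}/\sqrt s$. The three groups of samples are independent, so
$$|\mathbb E\zeta-\Gamma|\lesssim e^{2l}e^{-3l}(R+r)\le2e^{-l}l^{3/2}/\sigma\lesssim1/\sigma.$$
The total bias is therefore $O(\epsilon)$. □

### A.2 PROOF OF THEOREM 1

The auxiliary notation of Section A.1 is reset here. Put $a=\lfloor K/2\rfloor\ge K/3$ and $b=K-a$. Let $\eta_j(\mu)$ be the average of $\min_{k\in S}p_k$ over all $j$-element sets $S\subseteq[K]$, and define
$$F=\eta_b-\eta_K .$$
Then $0\le F\le\max_k|1-2p_k|\le1$. For $j\ge2$, deleting a random element of a $j$-set changes its minimum with probability at most $1/j$. Thus
$$0\le\eta_{j-1}-\eta_j\le1/j.\tag{5}$$

Fix $\Lambda\ge n$, and put $l=\min\{n,\ln(3\Lambda)\}$ and $\sigma=\sqrt{nl}$. Note that $l\ge\max\{1,\ln n\}$. Given $\psi:\Omega^n\to[-3\Lambda,3\Lambda]$, define for all $\mu\in\mathbb C^\Omega$
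$$q(\mu)=\sum_{z^1,\dots,z^n}\psi(z^1,\dots,z^n)\prod_j\mu(z^j),$$
and let $\epsilon_\psi=\sup_{\mathcal P}|q-F|$ be the worst-case bias. For $x\in\mathbb C^K$, let $\mu_x(z)=\prod_k(1+(-1)^{z_k}x_k)/2$. When $x\in[-1,1]^K$, this is a product distribution with $p_k=(1-x_k)/2$.

**Lemma 5** (Growth). *Suppose $\rho>0$ and $\epsilon_\psi\le\rho\le n^{-1/2}$. If $\|x\|_\infty\le\rho$ and at most $j\ge1$ coordinates of $x$ are non-real, then*
$$|q(\mu_x)|\le\rho\exp\big(O(j+\sigma\rho\sqrt j)\big).$$

*Proof.* The vector $\mu_x$ has total mass $1$, and
$$\|\mu_x\|_1=\prod_k\frac{|1+x_k|+|1-x_k|}2\le e^{j\rho^2/2}.$$
Write $\|\mu_x\|_1=\cosh2y$ with $y\ge0$. Since $\operatorname{arccosh}(e^t)\le t+\sqrt{2t}$,
$$2y\le\rho\sqrt j+j\rho^2/2.\tag{6}$$
If $y=0$, then $\mu_x\in\mathcal P$ and $|q(\mu_x)|\le2\rho$. Assume $y>0$.

*A curve through $\mu_x$.* Take a coordinatewise square root of $\mu_x$. Its real and imaginary parts are orthogonal, and their squared norms have difference $1$ and sum $\cosh 2y$. So it equals $u\cosh y+iv\sinh y$ for real orthonormal $u,v$. Define, with the square taken coordinatewise,
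$$\gamma(\omega)=(u\cos\omega+v\sin\omega)^2,\qquad g=q\circ\gamma.$$
Then $\gamma(\mathbb R)\subseteq\mathcal P$, $\gamma(iy)=\mu_x$ and $\|\gamma(\omega)\|_1=\cosh(2\operatorname{Im}\omega)$. Moreover,
$$|g(\omega)|\le2e^l\cosh^n(2\operatorname{Im}\omega).\tag{7}$$
If $l=\ln(3\Lambda)$, this follows from $|q(\mu)|\le3\Lambda\|\mu\|_1^n$. If $l=n$, it follows from Bernstein's inequality, since $g$ has order at most $2n$ and $|g|\le2$ on $\mathbb R$.

*A finer bound on $\mathbb R$.* The function $X_k(\omega)=\sum_z(-1)^{z_k}\gamma(\omega)(z)$ has the form $\alpha_0+\alpha_1\cos2\omega+\alpha_2\sin2\omega$. It is bounded by $1$ on $\mathbb R$, so $|\alpha_1|,|\alpha_2|\le1$. Since $X_k(iy)=x_k$, for real $\omega$ we get
$$|X_k(\omega)|\le\rho+(e^{2y}-1)+4|\omega|.$$
As $F(\gamma(\omega))\le\max_k|X_k(\omega)|$, it follows that $|g(\omega)|\le\lambda+4|\omega|$ on $\mathbb R$, where $\lambda=2\rho+e^{2y}-1$.

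*Interpolation.* The function $h(\omega)=g(\omega)/(4\omega+i\lambda)$ is analytic on the closed upper half-plane and bounded on its horizontal strips. On $\mathbb R$ it satisfies $|h|\le\sqrt2$. Let $y_0=\sqrt{l/n}\ge e^{-l}$, so that $l=\sigma y_0$. For $\operatorname{Im}\omega\ge y_0$, (7) gives
$$|h(\omega)|\le e^{2l}\cosh^n(2\operatorname{Im}\omega).$$
This is at most $e^{4l}$ on the line $\operatorname{Im}\omega=y_0$. Using the three-lines theorem if $y\le y_0$, and the last display otherwise, we obtain
$$|q(\mu_x)|\le\sqrt2\,(\lambda+4y)\,e^{4\sigma y}\,\|\mu_x\|_1^n .$$
By (6), $y\le j\rho$, so $\lambda+4y\le\rho e^{O(j)}$. Since $\sigma\rho^2\le n\rho^2\le1$, we also have $4\sigma y\le2\sigma\rho\sqrt j+j$ and $\|\mu_x\|_1^n\le e^{j/2}$. □

**Lemma 6** (Unavoidable bias). *Let $\rho=\min\{n^{-1/2},K^{1/4}/\sigma\}$. Then $\epsilon_\psi\gtrsim\rho/\kappa^2$.*

*Proof.* *Bounded $K$.* We first show that $\epsilon_\psi\gtrsim1/\sigma$, which suffices for $K$ below any absolute constant. We may assume $\epsilon_\psi\le1/\sigma$.

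Let $f(t)=q(\mu_{(t,0,\dots,0)})$. Lemma 5 with radius $1/\sigma$ gives $|f|\le C/\sigma$ on the disc $|t|\le1/\sigma$, for an absolute $C\ge1$. For $W=1/(36C\sigma)$, Cauchy's estimates give
$$|f(W)+f(-W)-2f(0)|\le3C\sigma W^2=W/12.$$
The corresponding second difference of $F$ is at least $aW/(2K)\ge W/6$. Hence $\epsilon_\psi\ge W/48$.

*Large $K$.* Below, $o(1)$ refers to $K\to\infty$, uniformly in all other parameters. Put
$$J=\lceil4\ln K\rceil,\qquad W=\rho/e,\qquad\Delta=W(1-\cos(\pi/J))\ge2W/J^2 .$$
It suffices to derive a contradiction from $\epsilon_\psi\le\Delta/100$.

For $U$ uniform on $\{0,\dots,J-1\}$, let $\nu_0$ be the law of $W\cos((2U+1)\pi/J)$, and let $\nu_1$ be the law of $W\cos(2U\pi/J)$. Their moments of order below $J$ agree, because both grids integrate trigonometric polynomials of such orders exactly. By Cauchy's estimates, every polynomial $f$ satisfies
$$\Big|\int f\,d(\nu_1-\nu_0)\Big|\le4e^{-J}\max_{|w|\le\rho}|f(w)|.\tag{8}$$

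For $t\in[0,1]$, draw $x_1,\dots,x_K$ independently from $\nu_t=\nu_0+t(\nu_1-\nu_0)$. Each coordinate is at least $W-\Delta$ with probability at least $1/J$. Its only possible value above $W-\Delta$ is $W$, which has probability $t/J$. By exchangeability,
$$\mathbb EF(\mu_x)=\tfrac12\mathbb E\Big[\max_{k\le K}x_k-\max_{k\le b}x_k\Big].$$
Outside an event of probability at most $e^{-b/J}=o(J^{-2})$, the second maximum is at least $W-\Delta$. Therefore, uniformly in $t$,
$$\frac2\Delta\,\mathbb EF(\mu_x)=\varphi(t)+o(1),\qquad\varphi(t):=(1-t/J)^b\big(1-(1-t/J)^a\big).\tag{9}$$

Next, expand
$$\mathbb Eq(\mu_x)=\sum_{S\subseteq[K]}t^{|S|}\int q(\mu_x)\,d(\nu_1-\nu_0)^{\otimes S}\,d\nu_0^{\otimes S^c}.$$
Let $D=\lfloor\sqrt{K/J}/10\rfloor$. For $j>D$, we have $\sigma\rho\sqrt j\le K^{1/4}\sqrt j\lesssim J^{1/4}j$. Apply (8) in each coordinate of $S$, and then Lemma 5. For large $K$, the terms with $|S|>D$ have total modulus at most
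$$\rho\sum_{j>D}\big(4Ke^{-J+O(J^{1/4})}\big)^j\le2\rho/K^2=o(\Delta).$$

Let $u(t)$ be $2/\Delta$ times the sum of the remaining terms. It has degree at most $D$. By (9), $|u-\varphi|\le0.03$ on $[0,1]$ for large $K$, so $|u|\le1.03$ there. Now $\varphi(0)=0$ and $\varphi(J/a)\to e^{-1}(1-e^{-1})>0.23$. Thus $u(J/a)-u(0)\ge0.15$. Markov's inequality, however, gives
$$u(J/a)-u(0)\le2.06\,D^2\cdot\frac{3J}K<0.07,$$
a contradiction. □

**Lemma 7** (Two priors). *There are finitely supported distributions $\Pi_0,\Pi_1$ on $\mathcal P$, invariant under permutations of the $K$ coordinates, such that*
$$\mathbb E_{\Pi_1}F-\mathbb E_{\Pi_0}F\gtrsim\rho/\kappa^2,\qquad\big\|\mathbb E_{\Pi_1}\mu^{\otimes n}-\mathbb E_{\Pi_0}\mu^{\otimes n}\big\|_1\le1/\Lambda .$$

*Proof.* Let $\mathcal C$ be the convex hull of $\{(F(\mu),\mu^{\otimes n}):\mu\in\mathcal P\}$. It is compact and finite-dimensional. By the minimax theorem,
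$$\max_{(f,w)\in\mathcal C-\mathcal C}\big(f-\Lambda\|w\|_1\big)=\min_{|\psi|\le\Lambda}\Big[\max_{\mathcal P}(F-q)-\min_{\mathcal P}(F-q)\Big].$$
Adding a constant of modulus at most $\Lambda+1$ to $\psi$ centres the range of $F-q$ and keeps $|\psi|\le3\Lambda$. By Lemma 6, the right side is therefore $\gtrsim\rho/\kappa^2$.

A maximizer on the left is a difference of two finite mixtures. It has $f\gtrsim\rho/\kappa^2$ and $\Lambda\|w\|_1\le f\le1$. Averaging over permutations preserves $f$ and does not increase $\|w\|_1$. □

*Proof of Theorem 1.* Let $I=\lfloor V/\log_2(2K)\rfloor\asymp V/\kappa$ and $\mathcal X=[I]\times\{0,1\}^{2K}$. Let $\mathcal H$ consist of the maps $(i,z)\mapsto z_{k_i}$, for $(k_1,\dots,k_I)\in[2K]^I$. Then $|\mathcal H|\le2^V$.

Every domain below is supported on one block $i$ and has target $0$. (If conflicting targets are required, add a conflicting domain of negligible probability.) Choosing $H$ amounts to selecting at most $K$ coordinates separately in each block. For $S\subseteq[2K]$, the *$S$-domain* of a block is the point mass on the vector whose zeros are exactly $S$.

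We use Assouad's argument twice. Suppose instances are indexed by independent uniform bits, and flipping one bit changes the law of the data by at most $1/2$ in total variation. Then any guess of a given bit is wrong with probability at least $1/4$.

*First term.* Pair up the coordinates in each block, and let $\gamma=\frac14\min\{1,\sqrt{KI/m}\}$. Give the two singleton domains of each pair the probabilities $(1\pm\gamma)/(2KI)$, with a bit deciding which is heavier. Flipping a bit changes the data by Kullback–Leibler divergence at most $3m\gamma^2/(KI)\le3/16$. By Pinsker's inequality, the total variation is at most $1/2$.

We may enlarge each selection to exactly $K$ coordinates. The number of selected light coordinates then equals the number of missed heavy ones. So the excess error is at least $\gamma/(2KI)$ times the number of pairs in which the selection is not exactly the heavy coordinate. Its expectation is at least
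$$\gamma/8\gtrsim\min\{1,(\kappa T)^{-1/2}\}.$$
If $T<n$, this already proves (1).

*Second term.* Let $T\ge n$, and apply Lemma 7 with $\Lambda=m/I\ge n$. Since $\Lambda\asymp K\kappa T$, we have $l\lesssim L+\kappa\lesssim\max\{L,\sqrt K\}$. Hence $\rho\gtrsim n_{\rm eff}^{-1/2}$. Write
$$\mathbb E_{\Pi_1}F=\tau+\epsilon_0,\qquad\mathbb E_{\Pi_0}F=\tau-\epsilon_0,$$
where $\tau\in[0,1]$ and $\epsilon_0\gtrsim\rho/\kappa^2$.

Let $A=\{K+1,\dots,K+a\}$, and give each block a bit $\beta$. To draw a domain, choose a uniform block. Then choose one of the following, with probabilities proportional to $6$, $1$ and $\tau$ respectively:

1. the $\{k,k'\}$-domain, with $(k,k')$ uniform in $[K]\times A$;
2. a law $\mu\sim\Pi_\beta$ on the first $K$ coordinates, with all other coordinates equal to $1$;
3. the $\{k'\}$-domain, with $k'$ uniform in $A$.

Without increasing the error, we may assume that the selection $S$ in each block is a $K$-element subset of $[K+a]$. Put $t=|S\cap A|/a$. By permutation invariance, $7+\tau$ times the error on the block equals
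$$\frac{6a}K\,t(1-t)+\mathbb E_{\Pi_\beta}\eta_{K-at}+\tau(1-t).$$
The first term is at least $\min\{t,1-t\}$ and vanishes at $t\in\{0,1\}$. By (5), the second is nondecreasing and 1-Lipschitz in $t$. The third is nonincreasing and 1-Lipschitz, so the sum of the last two is 1-Lipschitz. Rounding $t$ to the nearer endpoint therefore does not increase the error, whatever $\beta$ is.

The value at $t=1$ minus the value at $t=0$ is $\mathbb E_{\Pi_\beta}F-\tau=\pm\epsilon_0$. Thus the rounded value determines a guess of $\beta$, and a wrong guess costs at least $\epsilon_0/8$ on that block.

Flipping one bit changes the law of an episode by at most $1/(2I\Lambda)$ in total variation. It changes the law of all $m$ episodes by at most $1/2$. The expected excess error, averaged over the bits, is therefore at least $\epsilon_0/32$. Taking the larger of the two lower bounds proves (1). □

### A.3 PROOF OF THEOREM 2

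We bound the bias of $\widetilde{er}$, and then the uniform deviation of each of its two parts from its mean.

*Bias.* Suppose the correction is active. Proposition 1, applied conditionally on the domain, bounds the bias by $O(\epsilon)$, where
$$\epsilon=\frac{\kappa^{5/2}K^{1/4}}{\sqrt{sl}}\asymp\frac{\kappa^{5/2}K^{1/4}}{\sqrt{nL}}.$$
Since $l\ge\sqrt K\kappa^4$, we also have $\epsilon\lesssim\sqrt{\kappa/n}$.

Suppose the correction is inactive. Hoeffding's maximal inequality bounds the bias by $\sqrt{\kappa/n}$. If $T<n$, this is at most $\sqrt{\kappa/T}$. Otherwise $L\lesssim\sqrt K\kappa^4$, so it is $O(\kappa^{5/2}K^{1/4}/\sqrt{nL})$. In every case the bias is bounded by the right side of (2).

*The empirical minimum.* In both cases, this part of an episode's score is a minimum of $K$ sample averages. The averaged functions $f_1,\dots,f_K$ belong to a $[0,1]$-valued class of pseudo-dimension at most $V$. Under any probability measure, such a class has $L_2$ covers of radius $\gamma\le1$ and log-size $O(V\ln(e/\gamma))$ (Haussler, 1995).

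By Jensen's inequality, the squared empirical $L_2$ distance between two such minima is at most $\sum_k\|f_k-f_k'\|^2$, where the norm is taken over the pooled samples. The minima therefore have $\gamma$-covers of log-size $O(KV\ln(e\sqrt K/\gamma))$. Symmetrization and Dudley's entropy integral bound the expected uniform deviation by $O(\sqrt{KV\kappa/m})$. By McDiarmid's inequality, the deviation is $O(\sqrt{\kappa/T})$ with probability at least $1-\delta/2$.

*The correction.* This part appears only when $T\ge n$. By the choice of $l$,
$$|\zeta|\le(e+T)^{1/8}/\sqrt s\lesssim T^{1/8}/\sqrt n.$$
By Sauer's lemma, the array of all loss vectors takes at most $(emn/V)^{KV}$ values as $H$ varies. Symmetrization, the finite-class maximal inequality and McDiarmid's inequality bound the uniform deviation, both in expectation and with probability at least $1-\delta/2$, by a constant times
$$\frac{T^{1/8}}{\sqrt n}\sqrt{\frac{KV\ln(emn/V)+\ln(2/\delta)}m}\;\lesssim\;\frac{T^{1/8}}{\sqrt n}\sqrt{\frac{\ln(eKT^2)}T}\;\lesssim\;\sqrt{\frac\kappa{nL}}\;\lesssim\;\epsilon .$$
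The first inequality uses $m/(KV)\ge T\ge n$ and the fact that $\ln(eKnt)/t$ decreases for $t\ge1$. The second uses $L\le\ln(e+T)$.

Adding the three bounds proves (2), both with probability at least $1-\delta$ and in expectation. □
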